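# Sharp moment conditions for subspace construction in log-determinant approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced estimators of the log-determinant project out a $k$-dimensional subspace taken from a random sketch. Han, Li, Huang and Zhu analyze this step with a lemma stating that a Johnson–Lindenstrauss (JL) moment bound of order $\ell\ge2$ and accuracy $\epsilon/(6\sqrt k)$ gives a projection-cost-preserving sketch. We determine how much such a moment bound implies. For $\ell=2$, the worst-case ratio of the projection-cost distortion to the JL moment is exactly $\sqrt{(k+1)(k+2)/2}$. Hence the lemma with $\ell=2$ is true for $k\le284$ and false for $k\ge285$. For every $\ell\ge2$ the ratio is $k/b_\ell+O(1+\sqrt{k/\ell})$, where $b_\ell\asymp\ell$ is an explicit Gaussian constant. We then show that variance reduction needs much less. For $2\le\ell\le k$, projection-cost preservation with constant distortion requires accuracy of order $\ell/k$. A residual of the optimal worst-case order is guaranteed by accuracy of order $\sqrt{\ell/k}$, and this is also sharp. The residual bound holds whenever $A\succeq I$, whether one sketches $\log A$ or $A-I$.

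## 1 Introduction

Log-determinants of large symmetric positive definite (SPD) matrices appear in the likelihoods of Gaussian models. When factorization is too expensive, one writes $\log\det A=\operatorname{tr}(\log A)$ and estimates the trace by stochastic Lanczos quadrature [21]. The variance falls if a dominant subspace is treated separately, as in Hutch++ [14].

Han, Li, Huang and Zhu [9] take this subspace to be spanned by the $k$ leading left singular vectors of $\log(A)S$, where $S$ is random. They give explicit bounds for all design parameters and leave the optimal bounds open. Their bound on the size of $S$ rests on the following statement [9, Lemma 4.3], which they apply with $\ell=2$. The terms are defined in Section 2.

> $(\mathrm H_{k,\ell})$ For all $\epsilon,\delta\in(0,1)$ and every matrix $M$: if $S$ has the $(\epsilon/(6\sqrt k),\delta,\ell)$-JL moment property, then $MS$ is an $(\epsilon,0,k)$-projection-cost-preserving sketch (PCPS) of $M$ with probability at least $1-4\delta$.

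The proof in [9] bounds the distortion of each fixed vector in a subspace and then uses this bound for all vectors at once. We find the sharp form of the statement, and the sharp form of the residual bound that it was meant to supply. The related work falls into three groups.

First, there are sufficient conditions for a PCPS. Cohen et al. [4] showed, among other things, that a CountSketch with $O(k^2/(\epsilon^2\delta))$ columns gives one. Musco and Musco [15, Lemma 6] proved the conclusion of $(\mathrm H_{k,\ell})$ under an additional JL moment condition with failure parameter $\delta/9^k$. This is the condition dropped in [9]. Cohen, Nelson and Woodruff [5] passed from JL moments to subspace embeddings and then to matrix products. Their argument, used in dimension about $\ell$, gives subspace distortion of order $1+k/\ell$ times the JL moment. These arguments do not identify optimal constants.

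Second, much is known about CountSketch itself. A second-moment calculation shows that $d(d+1)/(\epsilon^2\delta)$ columns embed a $d$-dimensional subspace [13, 16], and quadratic growth in $d$ is necessary [12, 17]. These lower bounds already rule out $(\mathrm H_{k,2})$ for sufficiently large $k$. They do not locate the point of failure in $k$ or in $\ell$.

Third, the residual left by a random subspace has been bounded with explicit constants for Gaussian sketches [8, 14]. Recent analyses of Nyström-based trace estimators cover tensor-structured sketches [2, 3]. Sketching $A-I$ in place of its logarithm is an established idea [6, 18, 20]. For the leading singular vectors of an arbitrary sketch, the closest result we know is the additive bound on the one-sided error due to Drineas, Kannan and Mahoney [7].

We obtain the exact constant for $\ell=2$, and the exact leading term whenever $k/\ell\to\infty$ (Theorem 3.1). We also prove a residual bound that bypasses the PCPS, with matching examples (Theorem 3.3). There are three ingredients:

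1. A random test vector whose squared entries are chi-square variables with fractional degrees of freedom. Controlling a supremum by an average over test vectors is the idea behind Pietsch domination [19] and Barvinok's estimates on the sphere [1]. Our test distribution caps the spectrum, in the spirit of the head–tail scaling in [4].
2. The lower-bound counterpart of the Hanson–Wright inequality for Gaussian vectors; see [11].
3. A deterministic eigenvalue comparison for a truncated sketch.

Section 2 fixes notation. Section 3 states the results and Section 4 proves them. Section 5 compares parameter values, and Section 6 concludes.

## 2 Preliminaries

All matrices are real. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_{L^\ell}=(\mathbb E|\xi|^\ell)^{1/\ell}$. Throughout, $k\ge1$ is an integer, $\ell\ge2$ is real, and projectors are orthogonal. For $S\in\mathbb R^{n\times q}$ we put $E=SS^T-I$.

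**Definition 2.1** (JL moments [10]). For a random matrix $S$, let
$$\eta_\ell(S)=\sup_{\|x\|_2=1}\|x^TEx\|_{L^\ell}.$$
We say that $S$ has the $(\alpha,\delta,\ell)$-JL moment property if $\eta_\ell(S)\le\alpha\delta^{1/\ell}$. We call $\alpha$ the accuracy.

Normalized Gaussian, Rademacher and CountSketch matrices with $q$ columns all satisfy $\eta_2(S)^2\le2/q$.

**Definition 2.2** (PCPS [4]). Let $M$ have $n$ columns and more than $k$ rows. The distortion $D_k(M,S)$ is the least $D\ge0$ such that
$$\Big|\,\|(I-P)MS\|_F^2-\|(I-P)M\|_F^2\,\Big|\le D\,\|(I-P)M\|_F^2$$
for every rank-$k$ projector $P$. The matrix $MS$ is an $(\epsilon,0,k)$-PCPS of $M$ if $D_k(M,S)\le\epsilon$.

The constant we seek is
$$K(k,\ell)=\sup\frac{\|D_k(M,S)\|_{L^\ell}}{\eta_\ell(S)},$$
where the supremum is over all dimensions, all fixed $M$, and all random $S$ with $0<\eta_\ell(S)<\infty$. By Markov's inequality,
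$$\mathbb P\{D_k(M,S)>\epsilon\}\le\big(K(k,\ell)\,\eta_\ell(S)/\epsilon\big)^\ell.\tag{2.1}$$

Let $g$ be a standard Gaussian vector with first entry $g_1$. Define
$$b_\ell=\min_{t\in\mathbb R}\|g_1^2-t\|_{L^\ell},$$
so that $b_2=\sqrt2$. Let $w_*=0.2784\ldots$ solve $we^w=1/e$. The following estimates are standard in kind, and the Appendix proves them with the stated constants.

**Lemma 2.3.**

(i) If $0\preceq T\preceq I$, then $\|g^TTg\|_{L^\ell}\le\operatorname{tr}T+\ell$.

(ii) If $X$ is symmetric and $Z=\|g^TXg\|_{L^\ell}$, then
$$|\operatorname{tr}X|\le Z,\qquad\|X\|_F\le\sqrt{e/\ell}\;Z,\qquad\|X\|_2\le Z/b_\ell.$$

(iii) We have $\ell/e\le b_\ell\le\ell+1$, and $b_\ell/\ell\to2w_*$ as $\ell\to\infty$.

## 3 Approximation of tr(log A) under a moment condition

We begin with projection costs.

**Theorem 3.1.** Let $k\ge1$.

(a) For second moments,
$$K(k,2)=\sqrt{\frac{(k+1)(k+2)}2}.$$
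Moreover, for $\epsilon\in(0,1)$ and $\eta>0$,
$$\sup_{M,\ \eta_2(S)\le\eta}\mathbb P\{D_k(M,S)>\epsilon\}=\min\Big\{1,\frac{(k+1)(k+2)\eta^2}{2\epsilon^2}\Big\}.\tag{3.1}$$

(b) For every $\ell\ge2$,
$$\max\Big\{1,\frac k{b_\ell}-1\Big\}\le K(k,\ell)\le\frac k{b_\ell}+2\sqrt{\frac k\ell}+4.$$

The lower bounds hold for sketches with $\mathbb ESS^T=I$ whose number of columns does not depend on $n$.

Thus $K(k,\ell)\asymp1+k/\ell$, and $K(k,\ell)\sim k/b_\ell$ whenever $k/\ell\to\infty$. This is precise enough to locate where $(\mathrm H_{k,\ell})$ fails.

**Corollary 3.2.**

(a) The statement $(\mathrm H_{k,2})$ holds if and only if $k\le284$. If $k\ge72/\delta$, a sketch satisfying its hypothesis can fail to give a PCPS with probability one.

(b) Let $c_*=1/(12w_*)=0.299\ldots$ and fix $\gamma\in(0,1)$. For all sufficiently large $k$, the statement $(\mathrm H_{k,\ell})$ is false when $2\le\ell\le(1-\gamma)c_*\sqrt k$ and true when $\ell\ge(1+\gamma)c_*\sqrt k$.

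We now turn to the estimator. Let $A\in\mathbb R^{n\times n}$ be SPD with $\lambda_{\min}(A)\ge1$, let $F=\log A$, and let $k<n$. Choose
$$B=F\qquad\text{or}\qquad B=A-I.$$
The first choice is that of [9]. The second costs one product with $A$ per column of $S$. Let $Q\in\mathbb R^{n\times k}$ consist of orthonormal eigenvectors for the $k$ largest eigenvalues of $BSS^TB$, with ties broken arbitrarily. Then
$$\log\det A=\operatorname{tr}(Q^TFQ)+\operatorname{tr}\Delta,\qquad\Delta=(I-QQ^T)F(I-QQ^T).$$
Given $Q$, the Hutchinson estimator of $\operatorname{tr}\Delta$ with $N$ Rademacher vectors has variance at most $2\|\Delta\|_F^2/N$.

**Theorem 3.3.** In this setting, the following hold for either choice of $B$ and every $\ell\ge2$.

(a) We have
$$\big\|\,\|\Delta\|_F\big\|_{L^\ell}\le\Big(\frac1{2\sqrt k}+\eta_\ell(S)\Big)\operatorname{tr}F.$$
Neither of the coefficients $1/2$ and $1$ can be replaced by a smaller absolute constant.

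(b) If $S$ has the $(\alpha,\delta,\ell)$-JL moment property, then with probability at least $1-\delta$,
$$\|\Delta\|_F\le\Big(\frac1{2\sqrt k}+\alpha\Big)\operatorname{tr}F.\tag{3.2}$$
If also $\alpha\le1/9$, then with probability at least $1-\delta$,
$$\|\Delta\|_F\le\Big(\frac1{2\sqrt k}+\frac{30\alpha}{\sqrt{\min\{\ell,2k\}}}\Big)\operatorname{tr}F.\tag{3.3}$$

(c) For all $k$, $\ell$, $\alpha\in(0,1]$ and $\delta\in(0,1)$, there are $A\succ I$ and a sketch with the $(\alpha,\delta,\ell)$-JL moment property such that, with probability greater than $\delta$,
$$\|\Delta\|_F\ge\max\Big\{\frac1{2\sqrt k},\frac\alpha{3\sqrt\ell}\Big\}\operatorname{tr}F.$$

For $\alpha\le1/9$, the best guarantee on $\|\Delta\|_F/\operatorname{tr}F$ is therefore of order $1/\sqrt k+\alpha/\sqrt\ell$.

Under the hypothesis of $(\mathrm H_{k,\ell})$, inequality (3.2) gives $\|\Delta\|_F\le(\frac12+\frac\epsilon6)\operatorname{tr}F/\sqrt k$. The corresponding factor in [9] is $\sqrt{(1+\epsilon)/(1-\epsilon)}$. So the residual bound used in [9] is true for every $k$, even where the lemma used to derive it fails.

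Finally, let $z_1,\dots,z_N$ be independent Rademacher vectors, independent of $S$, and put
$$\Gamma_0=\operatorname{tr}(Q^TFQ)+\frac1N\sum_{i=1}^Nz_i^T\Delta z_i.$$
Let $\Gamma$ be obtained by evaluating each of these $k+N$ quadratic forms in $F$ by $(m+1)$-step Lanczos quadrature, in exact arithmetic.

**Corollary 3.4.** Let $\epsilon,\delta\in(0,1)$, and let $\kappa$ be the condition number of $A\succeq I$. Suppose that

- $\eta_2(S)^2\le2/q$ and $q\ge3k$,
- $kN\ge14/(\epsilon^2\delta)$,
- $m\ge\frac14\sqrt\kappa\,\log(14/\epsilon)$.

Then $\mathbb P\{|\Gamma-\log\det A|\le\epsilon\log\det A\}\ge1-\delta$.

The proofs are deferred to Section 4.

## 4 The error analysis

We first put the distortion in diagonal form. Assume $M\ne0$, and let $M=U\Lambda^{1/2}V^T$ be a compact singular value decomposition with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)\succ0$. Put $H=V^TEV$, so that
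$$\|x^THx\|_{L^\ell}\le\eta_\ell(S)\|x\|_2^2\qquad\text{for every fixed }x\in\mathbb R^r.\tag{4.1}$$
The inequality in Definition 2.2 reads
$$|\operatorname{tr}(RH)|\le D\operatorname{tr}R,\qquad R=\Lambda^{1/2}\Pi\Lambda^{1/2},\tag{4.2}$$
with $\Pi=I-U^TPU$. The matrix $U^TPU$ has rank at most $k$ and eigenvalues in $[0,1]$, so it is a convex combination of projectors of rank at most $k$. To bound $D_k$ it therefore suffices to prove (4.2) when $\Pi$ is a projector of corank at most $k$.

The distortion does not change when $M$ is rescaled. Given a real number $d_0>k$, we rescale so that
$$p_i=\min\{1,\lambda_i\}\quad\text{satisfy}\quad\sum_ip_i=\min\{r,d_0\}.\tag{4.3}$$
This is possible by continuity. If $r\le d_0$, all $p_i$ equal $1$. Put
$$h_i=\lambda_i-p_i,\qquad t=\sum_ip_i\Pi_{ii},\qquad a=\sum_ih_i\Pi_{ii}.$$
Since $h_i>0$ only when $p_i=1$, we have $\lambda_i=p_i(1+h_i)$. Also $\operatorname{tr}R=t+a$.

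### 4.1 Projection-cost error under second moments

Take $d_0=k+1$ in (4.3).

**Lemma 4.1.** If $\Pi$ is a projector of corank at most $k$, then
$$\Phi(R):=\sum_i\frac{R_{ii}^2}{p_i}+\sum_{i\ne j}\frac{R_{ij}^2}{p_ip_j}\le(\operatorname{tr}R)^2.$$

*Proof.* If $r\le k+1$, this is the inequality $\|R\|_F\le\operatorname{tr}R$ for $R\succeq0$. Otherwise $\sum_ip_i=k+1$, and
$$0\le\sum_i(1-p_i)(1-\Pi_{ii})=\operatorname{tr}(I-\Pi)-(k+1)+t\le t-1.\tag{4.4}$$
Because $(1-p_i)h_i=0$,
$$\Phi(R)=\sum_{i,j}(1+h_i)(1+h_j)\Pi_{ij}^2-\sum_i(1-p_i)\Pi_{ii}^2.$$
Use $\sum_j\Pi_{ij}^2=\Pi_{ii}$ and $\Pi_{ij}^2\le\Pi_{ii}\Pi_{jj}$, and then (4.4):
$$
\begin{aligned}
\Phi(R)&\le\operatorname{tr}\Pi+2a+a^2-\sum_i(1-p_i)\Pi_{ii}^2\\
&=t+\sum_i(1-p_i)\Pi_{ii}(1-\Pi_{ii})+2a+a^2\\
&\le2t-1+2a+a^2.
\end{aligned}
$$
Since $2t-1\le t^2$ and $t\ge1$, this is at most $(t+a)^2$. ∎

**Lemma 4.2.** $\mathbb E\,D_k(M,S)^2\le\frac12(k+1)(k+2)\,\eta_2(S)^2$.

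*Proof.* Let $d=\sum_ip_i$, so $1\le d\le k+1$. Define a test vector by $x_i=\sigma_i\sqrt{\xi_i}$, where $\sigma_i$ is a uniform sign and $\xi_i$ is chi-square with $p_i$ degrees of freedom. All these variables are independent of one another and of $S$. Since $\xi_i$ has mean $p_i$ and variance $2p_i$, we have $\mathbb E\|x\|_2^4=d(d+2)$.

On symmetric matrices define the inner product
$$\langle G,G'\rangle=\sum_ip_iG_{ii}G'_{ii}+\sum_{i\ne j}p_ip_jG_{ij}G'_{ij}.$$
Then $\langle I,I\rangle=d$. Write $H=cI+H_0$ with $\langle I,H_0\rangle=0$. Expanding the square gives
$$\mathbb E_x(x^THx)^2=\langle I,H\rangle^2+2\langle H,H\rangle=d(d+2)c^2+2\langle H_0,H_0\rangle.\tag{4.5}$$

Let $R\ne0$ be as in Lemma 4.1, and put $\rho=R/\operatorname{tr}R$. Define $G_{ii}=\rho_{ii}/p_i$ and $G_{ij}=\rho_{ij}/(p_ip_j)$ for $i\ne j$. Then $\operatorname{tr}(\rho H)=\langle G,H\rangle$ and $\langle G,I\rangle=1$. Lemma 4.1 says that $\langle G,G\rangle\le1$. Hence $G_0=G-I/d$ satisfies $\langle G_0,G_0\rangle\le1-1/d$, and
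$$\operatorname{tr}(\rho H)=c+\langle G_0,H_0\rangle.$$
By the Cauchy–Schwarz inequality and (4.5),
$$\operatorname{tr}(\rho H)^2\le\Big(\frac1{d(d+2)}+\frac{d-1}{2d}\Big)\mathbb E_x(x^THx)^2=\frac{d(d+1)}2\cdot\frac{\mathbb E_x(x^THx)^2}{\mathbb E\|x\|_2^4}.$$
The right-hand side does not depend on $\Pi$, so it bounds $D_k(M,S)^2$. Take the expectation over $S$ and apply (4.1). ∎

### 4.2 Projection-cost error under higher moments

**Lemma 4.3.** $K(k,\ell)\le k/b_\ell+2\sqrt{k/\ell}+4$.

*Proof.* Put $s=b_\ell(1+\sqrt{ek/\ell})$ and take $d_0=k+s$ in (4.3). Let
$$T=\operatorname{diag}(p_i),\qquad X=T^{1/2}HT^{1/2},\qquad Z=(\mathbb E_g|g^TXg|^\ell)^{1/\ell}.$$
We claim that $D_k(M,S)\le Z/b_\ell$ for every realization of $S$. If $r\le d_0$, then $X=H$, and the claim follows from $D_k\le\|H\|_2$ and Lemma 2.3(ii).

Suppose $r>d_0$. Let $J=\operatorname{diag}(1+h_i)$ and $W=J^{1/2}\Pi J^{1/2}$, so that $\operatorname{tr}(RH)=\operatorname{tr}(WX)$. The nonzero eigenvalues of $W$ are the eigenvalues of $J$ compressed to the range of $\Pi$. They are all at least $1$, and they sum to $\operatorname{tr}\Pi+a$. Hence
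$$W=I-P'+W',$$
where $P'$ is the projector onto $\ker W$, of rank at most $k$, and $W'\succeq0$ has trace $a$. By Lemma 2.3(ii),
$$|\operatorname{tr}(RH)|\le|\operatorname{tr}X|+\sqrt k\,\|X\|_F+a\|X\|_2\le(s+a)\frac Z{b_\ell}.$$
On the other hand $t\ge\sum_ip_i-\operatorname{tr}(I-\Pi)\ge s$, so $\operatorname{tr}R\ge s+a$. This proves the claim.

By Fubini's theorem, (4.1) and Lemma 2.3(i),
$$\|Z\|_{L^\ell}\le\eta_\ell(S)\|g^TTg\|_{L^\ell}\le\eta_\ell(S)(k+s+\ell).$$
Divide by $b_\ell$ and use $\ell/b_\ell\le e$. This gives $K(k,\ell)\le k/b_\ell+\sqrt{ek/\ell}+1+e$. ∎

### 4.3 The extremal sketches

Put $L(k,2)=\sqrt{(k+1)(k+2)/2}$, and $L(k,\ell)=\max\{1,k/b_\ell-1\}$ for $\ell>2$.

**Lemma 4.4.** Let $n\ge k+1$, $\eta>0$ and $\epsilon'\in(0,1]$. Let $M=I_{k+1}\oplus0\in\mathbb R^{n\times n}$. There is a sketch with $\mathbb ESS^T=I$ and $\eta_\ell(S)\le\eta$ such that $D_k(M,S)=\epsilon'$ with probability
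$$\beta=\min\{1,(L(k,\ell)\eta/\epsilon')^\ell\},$$
and $D_k(M,S)=0$ otherwise. Its number of columns depends only on $k$, $\ell$ and $\eta$. For $\ell=2$ it is $k+1+\lceil2/\eta^2\rceil$.

*Proof.* We first find a random symmetric matrix $C$ of order $k+1$, with constant nonzero spectral norm, such that
$$\|x^TCx\|_{L^\ell}\le\|C\|_2/L(k,\ell)\qquad\text{for all unit }x.\tag{4.6}$$
Let $v$ be uniform on the unit sphere of $\mathbb R^{k+1}$, and put $\xi=(x^Tv)^2$.

For $\ell=2$ take $C=(k+3)vv^T-I$, which has norm $k+2$. Since $\mathbb E\xi=1/(k+1)$ and $\mathbb E\xi^2=3/((k+1)(k+3))$, we get $\mathbb E(x^TCx)^2=2(k+2)/(k+1)$. This gives (4.6).

For $\ell>2$ let $t_\ell$ attain the minimum defining $b_\ell$, and take $C=(k+1)vv^T-t_\ell I$. The variable $g_1^2$ is distributed as $\xi$ times an independent $\chi^2_{k+1}$ variable. Conditioning on $\xi$ and using Jensen's inequality gives $\|x^TCx\|_{L^\ell}\le b_\ell$. Jensen's inequality also gives $|1-t_\ell|\le b_\ell$, so $\|C\|_2\ge k-b_\ell$. Together with $|x^TCx|\le\|C\|_2$, this proves (4.6).

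Independently of $v$, let $\sigma$ equal $1$ or $-1$ with probability $\beta/2$ each, and $0$ otherwise. Set
$$S=\big(I+\epsilon'\sigma C/\|C\|_2\big)^{1/2}\oplus S'.$$
Here $S'$ is a normalized Gaussian matrix with $n-k-1$ rows and $q'$ columns, where $q'$ is large enough that $\|\chi^2_{q'}/q'-1\|_{L^\ell}\le\eta$. For $\ell=2$ we take $q'=\lceil2/\eta^2\rceil$.

Clearly $\mathbb ESS^T=I$. Each block has JL moment at most $\eta$, so the triangle inequality gives $\eta_\ell(S)\le\eta$. Finally, (4.2) gives $D_k(M,S)\le\epsilon'|\sigma|$. Equality is attained when $P$ projects onto the orthogonal complement, within $\mathbb R^{k+1}$, of an eigenvector for an eigenvalue of $C$ of largest modulus. ∎

### 4.4 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Lemmas 4.2 and 4.3 give the upper bounds on $K$. Lemma 4.4 with $\eta\le\epsilon'/L(k,\ell)$ gives $\|D_k\|_{L^\ell}=L(k,\ell)\eta$, so $K\ge L$. In (3.1), the upper bound is (2.1), and the lower bound follows from Lemma 4.4 as $\epsilon'\downarrow\epsilon$. ∎

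*Proof of Corollary 3.2.* Put $\eta=\epsilon\delta^{1/\ell}/(6\sqrt k)$. By (2.1), the statement $(\mathrm H_{k,\ell})$ holds if $K(k,\ell)\le6\cdot4^{1/\ell}\sqrt k$. By Lemma 4.4, with $\delta<1/4$ and $\epsilon'$ slightly above $\epsilon$, it fails if $L(k,\ell)>6\cdot4^{1/\ell}\sqrt k$.

For $\ell=2$ we have $K=L$, and the criterion is $(k+1)(k+2)\le288k$. This holds exactly for $1\le k\le284$. If $k\ge72/\delta$, then $L(k,2)\eta>\epsilon$, so we can choose $\epsilon'>\epsilon$ with $\beta=1$.

For (b), first let $\ell\ge(1+\gamma)c_*\sqrt k$. Lemma 2.3(iii) and Theorem 3.1 give $K\le(6/(1+\gamma)+o(1))\sqrt k$, uniformly in such $\ell$. Next let $\ell\le(1-\gamma)c_*\sqrt k$. Since $4^{1/\ell}b_\ell\sim2w_*\ell$, we have $4^{1/\ell}b_\ell\le(1-\gamma+o(1))\sqrt k/6$ uniformly in this range. Hence $k/b_\ell-1>6\cdot4^{1/\ell}\sqrt k$ for large $k$. ∎

**Remark 4.5.** The general definition of a PCPS allows a constant $c$, independent of $P$, to be added to the sketched cost. For $k\ge2$ the lower bounds survive with $k-1$ in place of $k$. Take $M=I_k\oplus0$ and build the sketch of Lemma 4.4 in dimension $k$. The projector onto $\mathbb R^k$ forces $c=0$. The projector onto $(\mathbb R^k\cap y^\perp)\oplus\operatorname{span}(e_{k+1})$ then tests any direction $y\in\mathbb R^k$.

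**Remark 4.6.** The near-optimality of $Q$, which [9] deduces from the PCPS, can also fail under the hypothesis of $(\mathrm H_{k,\ell})$. Take $F=I_k\oplus\gamma$ with $0<\gamma<1$, and $S=(I-vv^T)\oplus1$ with $v$ uniform on the unit sphere of $\mathbb R^k$. Then $\eta_\ell(S)=\|\chi^2_1\|_{L^\ell}/\|\chi^2_k\|_{L^\ell}\le(\ell+1)/k$, so for fixed $\epsilon,\delta,\ell$ the hypothesis holds when $k$ is large. Yet $\|F-QQ^TF\|_F=1$, while the optimal error $\gamma$ is arbitrarily small. The residual must therefore be bounded by another route.

### 4.5 The residual of a truncated sketch

In this subsection $S$ is any fixed matrix. Define $\psi(x)=x$ if $B=F$, and $\psi(x)=(e^x-1)^2/x$ with $\psi(0)=0$ if $B=A-I$. In both cases
$$B=\psi(F)^{1/2}F^{1/2}.$$

The function $\psi$ is convex and strictly increasing on $[0,\infty)$, and $1/\psi$ is convex on $(0,\infty)$. For the second choice, the first two properties hold because the Taylor coefficients of $\psi$ are nonnegative. The third holds because $x/(e^x-1)$ and $1/(e^x-1)$ are both positive, decreasing and convex.

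Let $\mu$ be the $(k+1)$-st largest eigenvalue of $BSS^TB$, and define $\theta\ge0$ by $\theta\psi(\theta)=\mu$. Complete $Q$ to an orthogonal matrix $[Q,Q_\perp]$. Let $\nu_1\ge\dots\ge\nu_{n-k}$ be the eigenvalues of $Q_\perp^TFQ_\perp$, and let $a_1\le\dots\le a_k$ be those of $Q^TFQ$. Put
$$\omega_-^2=\sum_i(\nu_i-\theta)_+^2,\qquad\omega_+^2=\sum_i(\theta-a_i)_+^2,\qquad\omega^2=\omega_-^2+\omega_+^2.$$
Thus $\omega$ measures how far $\theta$ is from separating the two sets of eigenvalues.

**Lemma 4.7.** $\|\Delta\|_F\le\operatorname{tr}F/(2\sqrt k)+\omega$.

*Proof.* By the Cauchy–Schwarz inequality,
$$\|\Delta\|_F^2=\sum_i\nu_i^2\le\theta\operatorname{tr}\Delta+\omega_-\|\Delta\|_F,\qquad k\theta+\operatorname{tr}\Delta\le\operatorname{tr}F+\sqrt k\,\omega_+.$$
Put $c_0=\operatorname{tr}F/(2\sqrt k)$. The second inequality and the arithmetic–geometric mean inequality give $\theta\operatorname{tr}\Delta\le(c_0+\omega_+/2)^2$. Solving the first inequality for $\|\Delta\|_F$, we obtain
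$$\|\Delta\|_F\le\frac{\omega_-}2+\sqrt{\frac{\omega_-^2}4+\Big(c_0+\frac{\omega_+}2\Big)^2}\le\frac{\omega_-}2+c_0+\frac\omega2\le c_0+\omega.\qquad∎$$

When $SS^T=I$ we have $\omega=0$, and this is the known bound for the best rank-$k$ approximation; see [14, Lemma 13].

For $\tau\in(0,\infty]$ define
$$T_\tau=F(I+F/\tau)^{-1},\qquad Y_\tau=T_\tau^{1/2}ET_\tau^{1/2},$$
with $T_\infty=F$. Below, $\lambda_i(\cdot)$ denotes the $i$-th largest eigenvalue.

**Lemma 4.8.** We have
$$\lambda_i(-Y_\tau)\ge\frac{\nu_i-\theta}{1+\nu_i/\tau}\quad\text{if }\nu_i>\theta,\qquad\lambda_i(Y_\tau)\ge\frac{\theta-a_i}{1+a_i/\tau}\quad\text{if }a_i<\theta.$$

*Proof.* For $u\ne0$ write $\mathcal R(u)=u^TFu/\|u\|_2^2$, and set $w=(I+F/\tau)^{1/2}u$. Then
$$\frac{w^TY_\tau w}{\|w\|_2^2}=\frac{\|S^TF^{1/2}u\|_2^2/\|u\|_2^2-\mathcal R(u)}{1+\mathcal R(u)/\tau}.\tag{4.7}$$
The function $x\mapsto(x-\theta)/(1+x/\tau)$ is increasing on $[0,\infty)$. We will apply Jensen's inequality and Chebyshev's association inequality to the spectral measure of $F$ at a unit vector $y$.

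Suppose $\nu_i>\theta$. The range of $Q_\perp$ contains an $i$-dimensional subspace on which $\mathcal R\ge\nu_i$. For a unit vector $y$ in it, set $u=\psi(F)^{1/2}y$. Since $\psi$ is convex and increasing,
$$\|u\|_2^2\ge\psi(\mathcal R(y))>\psi(\theta),\qquad\mathcal R(u)\ge\mathcal R(y)\ge\nu_i.$$
Since $y$ is orthogonal to the range of $Q$,
$$\|S^TF^{1/2}u\|_2^2=\|S^TBy\|_2^2\le\mu=\theta\psi(\theta)\le\theta\|u\|_2^2.$$
So (4.7) is at most $-(\nu_i-\theta)/(1+\nu_i/\tau)$. The linear map $y\mapsto w$ is injective on the subspace, and the Courant–Fischer theorem gives the first claim.

Suppose $a_i<\theta$. Then $\mu>0$. The range of $Q$ contains an $i$-dimensional subspace on which $\mathcal R\le a_i$. A unit vector $y$ in it can be written as $y=BSz$ with $\|z\|_2^2\le1/\mu$. In particular $y$ lies in the range of $F$, where $\psi(F)$ is invertible. Set $u=\psi(F)^{-1/2}y=F^{1/2}Sz$. Since $1/\psi$ is convex and decreasing,
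$$\|u\|_2^2\ge1/\psi(\mathcal R(y))\ge1/\psi(\theta),\qquad\mathcal R(u)\le\mathcal R(y)\le a_i.$$
From $\|u\|_2^2=z^TS^TF^{1/2}u$ and the Cauchy–Schwarz inequality,
$$\|S^TF^{1/2}u\|_2^2\ge\mu\|u\|_2^4\ge\theta\|u\|_2^2.$$
So (4.7) is at least $(\theta-a_i)/(1+a_i/\tau)$, and the Courant–Fischer theorem gives the second claim. ∎

### 4.6 Proof of Theorem 3.3

*Upper bounds.* The case $F=0$ is trivial, so assume $\operatorname{tr}F>0$. The two inequalities of Lemma 4.8 concern the negative and the positive eigenvalues of $Y_\tau$, respectively. With $\tau=\infty$ they give $\omega\le\|Y_\infty\|_F$. By Lemma 4.7, every matrix $S$ therefore satisfies
$$\|\Delta\|_F\le\frac{\operatorname{tr}F}{2\sqrt k}+\big\|F^{1/2}(SS^T-I)F^{1/2}\big\|_F.\tag{4.8}$$

We bound the last term by the polarization argument of [10]. Work in an eigenbasis of $F$, with eigenvalues $f_i$. For $i\ne j$ we have $2E_{ij}=x_+^TEx_+-x_-^TEx_-$, where $x_\pm=(e_i\pm e_j)/\sqrt2$. Hence $\|E_{ij}\|_{L^\ell}\le\eta_\ell(S)$ for all $i,j$. Apply the triangle inequality in $L^{\ell/2}$ to $\|Y_\infty\|_F^2=\sum_{i,j}f_if_jE_{ij}^2$. This gives
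$$\big\|\,\|Y_\infty\|_F\big\|_{L^\ell}\le\eta_\ell(S)\operatorname{tr}F.$$
The inequality in (a) follows, and Markov's inequality gives (3.2).

For (3.3), put $\ell'=\min\{\ell,2k\}$ and $\tau=2\operatorname{tr}F/\ell'$. Then $\ell'\ge2$ and $\tau\ge\operatorname{tr}F/k$. Since $T_\tau\preceq\tau I$ and $T_\tau\preceq F$, Lemma 2.3(i) gives
$$\|g^TT_\tau g\|_{L^{\ell'}}\le\operatorname{tr}F+\tau\ell'=3\operatorname{tr}F.$$
Let $Z=(\mathbb E_g|g^TY_\tau g|^{\ell'})^{1/\ell'}$. Because $\ell'\le\ell$, Minkowski's integral inequality gives $\|Z\|_{L^\ell}\le3\eta_\ell(S)\operatorname{tr}F$. So $Z\le3\alpha\operatorname{tr}F$ with probability at least $1-\delta$. On this event, Lemma 2.3 and $\alpha\le1/9$ give
$$\|Y_\tau\|_2\le\frac{eZ}{\ell'}\le\frac\tau2,\qquad\|Y_\tau\|_F\le\frac{3\sqrt e\,\alpha}{\sqrt{\ell'}}\operatorname{tr}F.$$

Now $a_1\le\operatorname{tr}F/k\le\tau$. Lemma 4.8 implies $\theta-a_1\le(\tau+a_1)/2$, so $\theta\le2\tau$. It also implies $\nu_1-\theta\le(\tau+\nu_1)/2$, so $\nu_1\le5\tau$. Every denominator in Lemma 4.8 is thus at most $6$, and $\omega\le6\|Y_\tau\|_F$. Since $18\sqrt e<30$, Lemma 4.7 gives (3.3).

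*Lower bounds.* In each example $A=\exp(F)$. If $F=I_{2k}$ and $S=I$, then $\eta_\ell(S)=0$ and $\|\Delta\|_F=\sqrt k=\operatorname{tr}F/(2\sqrt k)$. This settles the coefficient $1/2$ in (a) and the first term in (c).

Next let $1\le r\le d$ and $F=I_d\oplus\gamma I_k$ with $\gamma>0$. Let $P_r$ be a uniformly random rank-$r$ projector on $\mathbb R^d$. With probability $\beta$ set $S=(I-P_r)\oplus I_k$, and otherwise set $S=I$.

In the first case $BS$ has rank at least $k$, and its range is orthogonal to that of $P_r$. So $\Delta$ acts as the identity on the range of $P_r$, and $\|\Delta\|_F\ge\sqrt r$. The length and direction of a Gaussian vector are independent, so
$$\eta_\ell(S)=\beta^{1/\ell}\,\frac{\|\chi_r^2\|_{L^\ell}}{\|\chi_d^2\|_{L^\ell}}.$$

With $r=d=1$ we get $\big\|\,\|\Delta\|_F\big\|_{L^\ell}\ge\eta_\ell(S)\operatorname{tr}F/(1+\gamma k)$. Letting $\gamma\to0$ and then $k\to\infty$ settles the coefficient $1$ in (a).

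For the second term in (c), take $r=\lceil\ell\rceil$ and $d=\lceil(r+\ell)/\alpha\rceil<3\ell/\alpha$. The ratio of chi-square norms is strictly less than $(r+\ell)/d\le\alpha$. So the JL moment property holds for some $\beta>\delta$. For small $\gamma$ we have $\operatorname{tr}F<3\ell/\alpha$, and then $\sqrt r\ge\alpha\operatorname{tr}F/(3\sqrt\ell)$. ∎

### 4.7 Proof of Corollary 3.4

Given $S$, the estimator $\Gamma_0$ is unbiased. Theorem 3.3(a) gives
$$\mathbb E(\Gamma_0-\operatorname{tr}F)^2\le\frac2{kN}\Big(\frac12+\sqrt{\frac23}\Big)^2(\operatorname{tr}F)^2\le\frac7{2kN}(\operatorname{tr}F)^2.$$
By Chebyshev's inequality, $|\Gamma_0-\operatorname{tr}F|\le\frac\epsilon2\operatorname{tr}F$ with probability at least $1-\delta$.

The quadrature is exact if $\kappa=1$, so assume $\kappa>1$. For $s\ge0$, let $r_s$ be the Chebyshev polynomial of degree $2m+1$ for the interval $[\lambda_{\min}(A),\lambda_{\max}(A)]$, normalized by $r_s(-s)=1$. On this interval the usual conjugate gradient estimate gives
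$$|r_s|\le\zeta:=2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2m+1}\le2e^{-4m/\sqrt\kappa}\le\frac\epsilon7.$$
Compare
$$\log x=\int_0^\infty\frac{x-1}{(1+s)(x+s)}\,ds\qquad\text{with}\qquad p(x)=\int_0^\infty\frac{(x-1)(1-r_s(x))}{(1+s)(x+s)}\,ds.$$
On the interval, $p$ is a polynomial of degree at most $2m+1$. Since $x\ge1$ there, $|p(x)-\log x|\le\zeta\log x$.

The Gauss rule is exact for $p$, has positive weights, and has its nodes in the interval. So each quadratic form $u\ge0$ and its approximation $\tilde u$ satisfy $|u-\tilde u|\le\zeta(u+\tilde u)$. This implies $|u-\tilde u|\le2\zeta u/(1-\zeta)\le\epsilon u/3$. Summing gives $|\Gamma-\Gamma_0|\le\epsilon\Gamma_0/3$, which is at most $\frac\epsilon2\operatorname{tr}F$ on the event above. ∎

## 5 Comparison of parameters

This section evaluates the proved bounds and reports no experiments. Table 1 lists values of $2/\eta_2(S)^2$ proposed as sufficient for an $(\epsilon,0,k)$-PCPS with probability $1-\delta$.

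**Table 1.** Second-moment conditions for a PCPS.

| Source | Lower bound on $2/\eta_2(S)^2$ | Status |
|---|---|---|
| [15, Lemma 6] with $\ell=2$ | $72\cdot9^k/(\epsilon^2\delta)$ | sufficient |
| [9, Lemma 4.3] with $\ell=2$ | $288k/(\epsilon^2\delta)$ | sufficient exactly when $k\le284$ |
| Theorem 3.1 | $(k+1)(k+2)/(\epsilon^2\delta)$ | sufficient and best possible |

In particular, a CountSketch with $(k+1)(k+2)/(\epsilon^2\delta)$ or more columns gives a rank-$k$ PCPS of any fixed matrix with probability at least $1-\delta$. This makes the $O(k^2/(\epsilon^2\delta))$ bound of [4] explicit. It is the same number that the calculation of [13, 16] requires for one subspace of dimension $k+1$.

Table 2 compares the design parameters of the estimator at $\epsilon=\delta=0.1$.

**Table 2.** Sufficient parameters for log-determinant estimation with $A\succeq I$.

| | $k$ | $q$ | $N$ |
|---|---|---|---|
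| [9, Theorem 3.1] | 20 | 5,760,000 | 2,125 |
| Corollary 3.4, same $k$ | 20 | 60 | 700 |
| Corollary 3.4, $k=N$ | 119 | 357 | 119 |

The experiments in [9] suggested that about $3k$ columns are enough. Corollary 3.4 proves this for every sketch with $\eta_2(S)^2\le2/q$, including CountSketch. The order $k+N=O(1/\epsilon)$ at fixed $\delta$ is that of Hutch++ [14].

## 6 Conclusions

We have determined how well a single JL moment controls projection costs: exactly for $\ell=2$, to leading order when $k/\ell\to\infty$, and up to constant factors for all $\ell\ge2$. For $2\le\ell\le k$, a PCPS with constant distortion needs accuracy of order $\ell/k$. A residual of order $\log\det A/\sqrt k$ needs only accuracy of order $\sqrt{\ell/k}$. An analysis that goes from one JL moment through the PCPS property therefore loses a square in the required accuracy.

We have not found the exact value of $K(k,\ell)$ for $\ell>2$. It remains open whether matrices of rank $k+1$ are extremal there, as they are for $\ell=2$.

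## Appendix: Proof of Lemma 2.3

(i) Let $p\in[0,1]$, and let $\xi,\xi'$ be independent chi-square variables with $p$ and $1-p$ degrees of freedom. Then $\xi+\xi'$ is distributed as $g_1^2$, and $\mathbb E[\xi\mid\xi+\xi']=p(\xi+\xi')$. Apply this independently to each eigenvalue of $T$. Jensen's inequality gives $\|g^TTg\|_{L^\ell}\le\|\chi_\nu^2\|_{L^\ell}$ with $\nu=\operatorname{tr}T$, which we may assume is positive.

In this appendix $\Gamma(\cdot)$ is the gamma function. Its logarithmic derivative is concave and bounded above by the logarithm. Hence
$$\log\|\chi_\nu^2\|_{L^\ell}=\log2+\frac1\ell\int_0^\ell(\log\Gamma)'(\nu/2+u)\,du\le\log(\nu+\ell).$$

(ii) The trace bound is Jensen's inequality. For the spectral norm, diagonalize $X$ with $|x_1|=\|X\|_2$ and condition on $g_1$. This gives
$$Z\ge\Big\|x_1g_1^2+\sum_{i>1}x_i\Big\|_{L^\ell}\ge b_\ell\|X\|_2.$$

Let $g'$ be an independent copy of $g$. The difference $g^TXg-g'^TXg'$ is distributed as $2g^TXg'$. Therefore
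$$Z\ge\|g^TXg'\|_{L^\ell}=\|g_1\|_{L^\ell}\,\big\|\,\|Xg\|_2\big\|_{L^\ell}\ge\|g_1\|_{L^\ell}\|X\|_F.$$
Stirling's lower bound gives
$$\mathbb E|g_1|^\ell=\frac{2^{\ell/2}}{\sqrt\pi}\,\Gamma\Big(\frac{\ell+1}2\Big)\ge\sqrt{\frac2e}\,\Big(\frac{\ell+1}e\Big)^{\ell/2}\ge\Big(\frac\ell e\Big)^{\ell/2},$$
which proves the Frobenius bound.

(iii) The same symmetrization gives $\|g_1^2-t\|_{L^\ell}\ge\|g_1\|_{L^\ell}^2\ge\ell/e$ for every $t$. Taking $t=0$ and using (i) gives $b_\ell\le\ell+1$. The minimizer therefore satisfies $0\le t_\ell\le b_\ell+1\le2\ell$.

Fix $u\in[0,1]$ and put $t=2u\ell$. Then $\|(t-g_1^2)_+\|_{L^\ell}/\ell\to2u$. Also
$$\mathbb E(g_1^2-t)_+^\ell=e^{-u\ell}\int_0^\infty\frac{x^\ell e^{-x/2}}{\sqrt{2\pi(x+t)}}\,dx.$$
The integral equals $2^\ell\Gamma(\ell+1)$ up to a factor polynomial in $\ell$, so $\|(g_1^2-t)_+\|_{L^\ell}/\ell\to2e^{-1-u}$. Hence
$$\|g_1^2-2u\ell\|_{L^\ell}/\ell\to2\max\{u,e^{-1-u}\}.$$
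The functions on the left are $2$-Lipschitz in $u$, so the convergence is uniform on $[0,1]$. The limit has minimum $2w_*$. ∎
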